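# Minimax Theory for Outside Alphas with an Unknown Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the factor models of Zhang (2024) and Choi and Yuan (2025), the outside alpha is the pricing error orthogonal to firm characteristics. It has persistent coordinates in a basis generated by an auxiliary matrix $\Omega$, and when $\Omega$ is known it can be estimated with mean squared error $1/T$. We ask how much of this survives when $\Omega$ is unknown. We consider $N$ assets, $T$ periods and $L$ Gaussian characteristics, with $L/N$ below a small constant, Gaussian noise, and alphas of bounded mean square without transitory shocks. If the characteristics are centered and serially independent and $T\le N^2/L$, the minimax error over all $\Omega$ with condition number at most $\kappa\ge2$ is of exact order
$$\frac1T+\min\Big\{1,\ \frac{\kappa^2L}{N},\ \sqrt{\frac LT}\Big\}.$$
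Thus, for unrestricted $\Omega$ and $T\ge L$, the rate $1/T$ is replaced by $\sqrt{L/T}$. If the characteristics have a permanent component comparable to their innovations, no estimator is uniformly consistent when $T=O(N)$, even for $\kappa=2$. For longer panels, in both designs, we determine the rate up to one logarithmic factor. The proofs rest on a representation of the basis as a Cauchy mixture of generalized least squares projections.

## 1 Introduction

A central question in empirical asset pricing is whether expected returns contain anything beyond compensation for factor risk. Models that tie latent factor loadings to firm characteristics, such as those of Fan et al. (2016) and Kelly et al. (2019), allow this question to be asked of individual stocks. Zhang (2024) added a pricing error that lies outside the span of the characteristics. Choi and Yuan (2025), henceforth CY, gave closed-form estimators and Gaussian limits for both inside and outside alphas.

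CY removed the choice of basis from the inside alpha, but their outside alpha still involves one. It is written as $B_t^o(\zeta+\xi_t)$, with $\zeta$ persistent and $\xi_t$ sparse. The basis $B_t^o$ is obtained by projecting a fixed matrix $\Omega$ off the characteristics and orthonormalizing. The model allows any $\Omega$ of full column rank, and economic theory does not select one. Indeed, the two empirical studies use different matrices.

At a single date the choice is harmless, as CY observe. Across dates it is not: the change of coordinates depends on the current characteristics, so coordinates that are constant in one basis vary over time in another. The rate $1/T$ in Theorem 4.4 of CY therefore presumes that the econometrician uses the matrix that generated the data. It is natural to hope that a better estimator would achieve that rate for every $\Omega$. We show how far this is possible, in the Gaussian setting of Section 4.1.

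**Lower bounds.** We prove a lower bound that applies to all estimators and all panel lengths. With centered, serially independent characteristics and $N,T\to\infty$, the rate $1/T$ can be attained without knowing $\Omega$ if and only if $\kappa^2LT=O(N)$, where $\kappa\ge2$ bounds its condition number. With persistent characteristics, even consistency requires $T/N\to\infty$.

**Matching estimators.** For centered, serially independent characteristics and $T\le N^2/L$, we match the lower bound up to constants. When $T\le N$, a time average, a truncated singular value decomposition or the zero estimator suffices. The main cases are as follows.

| Characteristics | Knowledge of $\Omega$ | Panel length | Minimax error |
|---|---|---|---|
| either design | known | any | $1/T$ |
| centered | condition number $\le2$ | $T\le N^2/L$ | $1/T+L/N$ |
| centered | none | $L\le T\le N^2/L$ | $\sqrt{L/T}$ |
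| persistent | condition number $\le 2$, or none | $T\le N$ | $1$ |

**Methodology.** The dependence of the basis on $\Omega$ is nonlinear, and $\Omega$ can be arbitrarily ill-conditioned. We give an exact mixture representation that reduces this dependence to weighted leverages. It yields approximation bounds that hold uniformly in $\Omega$.

Section 2 presents the model and the representation, Section 3 the estimators, and Section 4 the minimax theory. Section 5 concludes, and the Appendix contains all proofs.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_{\rm F}$ for the Frobenius norm. The orthogonal projection onto a subspace, or onto the column space of a matrix, is $P_{(\cdot)}$, and $e_j$ is the $j$th coordinate vector. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the constant $C_0$ of Assumption 4.1.

## 2 Modeling Outside Alphas with an Unknown Basis

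### 2.1 The CY Model

Let $R_{t+1}\in\mathbb R^N$ be the excess returns, $X_t$ the $N\times L$ matrix of characteristics, and $M_t=I_N-P_{X_t}$. The model is
$$R_{t+1}=X_t\theta_t+\alpha_t+E_{t+1},\qquad \alpha_t=B_t^o(\zeta+\xi_t),\qquad B_t^o=\sqrt N\,M_t\Omega\,(\Omega^\top M_t\Omega)^{-1/2},\tag{2.1}$$
where $\Omega$ is $N\times(N-L)$ of full column rank. The term $X_t\theta_t$ collects the inside alpha and the factor component. In the notation of CY, $\theta_t=\eta+\Gamma\breve f_{t+1}$ and $\alpha_t=\alpha_{O,t}$.

Our target is the sequence $(\alpha_t)$, which has economic meaning, rather than the coordinates $\zeta$. We take $\xi_t=0$, the case most favorable to estimation. If $\Omega$ is known, the estimator $B_t^o\tilde\zeta$ with $\tilde\zeta=(NT)^{-1}\sum_sB_s^{o\top}R_{s+1}$ has mean squared error $(N-L)/(NT)$ per firm and period under standard Gaussian noise.

### 2.2 A Mixture Representation of the Basis

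Write $\Omega=AV$, where $A=(\Omega\Omega^\top)^{1/2}$ and $V=\Omega(\Omega^\top\Omega)^{-1/2}$. The matrix $A$ has $L$ zero eigenvalues, and its other eigenvalues are the singular values of $\Omega$. With $M=I_N-P_X$ and $\dagger$ denoting the pseudoinverse, put
$$\Phi_A(X)=MA\{(AMA)^{\dagger}\}^{1/2}.$$
Then $B_t^o=\sqrt N\,\Phi_A(X_t)V$, so that
$$\alpha_t=\sqrt N\,\Phi_A(X_t)\,a,\qquad a=V\zeta\in\operatorname{range}(A),\qquad\|a\|=\|\zeta\|.\tag{2.2}$$
The matrix $\Phi_A(X)$ maps the range of $A$ isometrically onto the orthogonal complement of the columns of $X$.

**Proposition 2.1 (Mixture Representation).** *Suppose that $X$ and $M\Omega$ have full column rank, and let $H_u=u^2(A^2+u^2I_N)^{-1}$. If $Av=\lambda v$ with $\lambda>0$, then*
$$\Phi_A(X)v=v-\int_0^\infty H_uX(X^\top H_uX)^{-1}X^\top v\ \mu_\lambda(du),\qquad \mu_\lambda(du)=\frac{2\lambda\,du}{\pi(\lambda^2+u^2)}.\tag{2.3}$$

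The matrix in the integrand is the transpose of the generalized least squares projection with weights $H_u$, and $\mu_\lambda$ is a half-Cauchy law. The weights are largest where $A$ is smallest. The time variation of $\alpha_t$ is therefore pushed toward the lower eigenspaces of $A$, which the econometrician does not know.

### 2.3 Comparison with Earlier Work

Zhang (2024) and CY both treat $\Omega$ as given, and we know of no upper or lower bound for unknown $\Omega$. Our results do not contradict theirs, and they do not concern inside alphas or loadings. For $\Omega=[I_{N-L}\ \ 0]^\top$, the vector $B_t^{o\top}R_{t+1}/\sqrt N$ is the BLUS residual vector of Theil (1965), whose dependence on a choice of base is classical.

Several of our tools are adapted from elsewhere:

- Proposition 2.1 starts from the standard integral for the inverse square root (Higham, 2008).
- The lower bound applies Fano's inequality on a Grassmannian, as Cai et al. (2013) do for principal subspaces.
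- The oracle inequality extends the rank-constrained analysis of Bunea et al. (2011).
- The covering bound passes from small-ball probabilities to entropy, in the spirit of Kuelbs and Li (1993), and uses noise sensitivity arguments of the kind described in O'Donnell (2014).

## 3 Estimation

All our estimators use the residuals $Y_t=M_tR_{t+1}=\alpha_t+M_tE_{t+1}$, collected in the $N\times T$ matrix $Y$. None of them uses $\Omega$.

### 3.1 Averaging and Low-Rank Approximation

The simplest estimator ignores time variation:
$$\hat\alpha_t^{\rm avg}=\frac1T\sum_{s=1}^TY_s.$$
The second, $\hat\alpha^{\rm svd}$, is the best approximation to $Y$ of rank at most $\lceil\sqrt{LT}\rceil+1$.

This rank comes from Proposition 2.1. For centered characteristics, the part of $\alpha_t-\sqrt Na$ outside the $k$ lowest eigendirections of $A$ has mean square at most $2L/k$ per firm, whatever $\Omega$ is. Learning $k$ directions costs $k/T$ when $T\le N$. The two errors balance at $k=\sqrt{LT}$.

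### 3.2 Long Panels

When $T>N$, a low-rank fit leaves an error $k/N$ that no longer decreases with $T$. We then also exploit the dependence of $\alpha_t$ on $X_t$. Given a finite dictionary $\mathcal D$ of functions $\mathbb R^{N\times L}\to\mathbb R^N$ and an integer $s\ge0$, let $\hat\alpha$ be the least squares fit to $Y$ among matrices of the form
$$\sqrt N\,[f(X_1),\dots,f(X_T)]+\Lambda,\qquad f\in\mathcal D,\quad\operatorname{rank}\Lambda\le s.\tag{3.1}$$
The choice $\mathcal D=\{0\}$ gives the truncated singular value decomposition. The dictionaries used for long panels are exponentially large. They establish the statistical limit and are not a computational proposal.

## 4 Minimax Theory

### 4.1 Setup and Regularity Conditions

**Assumption 4.1 (Characteristics).** $X_t=\bar X+Z_t$, where the entries of the $Z_t$ are independent standard normal and $\bar X$ is a known deterministic matrix with $\|\bar X\|^2\le C_0N$, for some $C_0\ge1$. Moreover, $1\le L\le c_0N$, where $c_0\in(0,1/400]$ is a sufficiently small constant depending only on $C_0$.

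We call the characteristics *centered* if $\bar X=0$, and *persistent* if $\|\bar X\|^2\ge N/C_0$. Persistence holds as soon as one characteristic has a permanent firm component comparable to its innovation.

Only the span of $X_t$ matters, so correlation among centered characteristics changes nothing. An intercept can be included by working in the orthogonal complement of $\mathbf 1_N$, with $N-1$ and $L-1$ in place of $N$ and $L$, and with the columns of $\Omega$ demeaned. The centered design thus covers the characteristics in the simulations of CY.

**Assumption 4.2 (Noise and Factors).** The entries of the $E_{t+1}$ are independent standard normal and independent of $(X_t,\theta_t)_{t\le T}$. The law of $(X_t,\theta_t)_{t\le T}$ does not involve $(\Omega,\zeta)$.

Under this assumption, $(X_t,Y_t)_{t\le T}$ is sufficient for $(\Omega,\zeta)$, and the factor structure plays no further role.

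**Assumption 4.3 (Outside Alphas).** $\xi_t=0$ and $\|\zeta\|\le1$. The ratio of the largest to the smallest singular value of $\Omega$ is at most $\kappa\in[2,\infty]$.

Since $\|\alpha_t\|^2/N=\|\zeta\|^2$, the root mean square alpha is at most the idiosyncratic volatility. Define the loss and the minimax risk by
$$\ell(\hat\alpha)=\frac1{NT}\sum_{t=1}^T\|\hat\alpha_t-\alpha_t\|^2,\qquad \mathcal R_T(\kappa)=\inf_{\hat\alpha}\ \sup_{\Omega,\zeta}\ \mathbb E\,\ell(\hat\alpha),$$
where the supremum is over the parameters allowed by Assumption 4.3. The zero estimator shows that $\mathcal R_T(\kappa)\le1$.

### 4.2 Minimax Rates

We begin with the lower bound.

**Theorem 4.1 (Lower Bound).** *Suppose that Assumptions 4.1–4.3 hold, and let $D=L+\|\bar X\|^2$. For every $T\ge1$,*
$$\mathcal R_T(\kappa)\ \gtrsim\ \frac1T+\min\Big\{1,\ \frac{\kappa^2D}{N},\ \sqrt{\frac DT},\ \frac NT\Big\}.$$

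The first term is the cost of learning $\zeta$, and the second is the cost of not knowing $\Omega$. The instances that produce the second term share a single known $\zeta$, and each $\Omega$ among them has only two distinct singular values. Allowing transitory shocks or a wider class of noise laws enlarges the model, so the bound continues to hold.

**Theorem 4.2 (Upper Bounds).** *Suppose that Assumptions 4.1–4.3 hold. The following bounds are uniform in $(\Omega,\zeta)$.*

*(a) If $\bar X=0$, then $\mathbb E\,\ell(\hat\alpha^{\rm avg})\le1/T+2\kappa^2L/N$.*

*(b) If $\bar X=0$ and $L\le T\le N$, then $\mathbb E\,\ell(\hat\alpha^{\rm svd})\lesssim\sqrt{L/T}$.*

*(c) If $\bar X=0$ and $N\le T\le N^2/L$, an estimator of the form (3.1) satisfies $\mathbb E\,\ell(\hat\alpha)\lesssim\sqrt{L/T}$.*

*(d) For any $\bar X$ and $T$, an estimator of the form (3.1) satisfies $\mathbb E\,\ell(\hat\alpha)\lesssim N\log(NT)/T$.*

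Parts (b)–(d) do not involve $\kappa$. Comparing the two theorems gives the following rates.

**Corollary 4.3 (Centered Characteristics).** *Suppose that Assumptions 4.1–4.3 hold and $\bar X=0$. If $T\le N^2/L$, then*
$$\mathcal R_T(\kappa)\asymp\frac1T+\min\Big\{1,\ \frac{\kappa^2L}N,\ \sqrt{\frac LT}\Big\}.$$
*If $T>N^2/L$, then $N/T\lesssim\mathcal R_T(\kappa)\lesssim N\log T/T$.*

In particular, as $N,T\to\infty$, we have $\mathcal R_T(\kappa)=O(1/T)$ if and only if $\kappa^2LT=O(N)$. For $\kappa=2$ the risk stays at order $L/N$ throughout $N/L\le T\le N^2/L$, so lengthening the panel by a factor of $N$ brings no gain in order. For unrestricted $\Omega$ and fixed $L$, the optimal root mean squared error is $T^{-1/4}$ rather than $T^{-1/2}$, up to $T=N^2/L$.

**Corollary 4.4 (Persistent Characteristics).** *Suppose that Assumptions 4.1–4.3 hold and $\|\bar X\|^2\ge N/C_0$. Then*
$$\min\Big\{1,\frac NT\Big\}\lesssim\mathcal R_T(\kappa)\lesssim\min\Big\{1,\frac{N\log(NT)}T\Big\}.$$

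When $T\le N$, no procedure improves on reporting zero by more than a constant factor in the worst case. This is so even though $\Omega$ may be known to have condition number at most two.

The application in CY has $N=973$, $T=240$ and $L=37$, so that $T<N$ and $LT/N\approx9$. These figures only indicate the relevant regime, since our constants are not explicit and rank-normalized characteristics are not Gaussian.

## 5 Concluding Remarks

The matrix that generates the basis for outside alphas is a substantive part of the model. In the Gaussian designs studied here, we have quantified what knowing it is worth. With centered characteristics and $L\le T\le N^2/L$, it is the difference between $1/T$ and $\sqrt{L/T}$. With persistent characteristics and $T\le N$, it is the difference between $1/T$ and inconsistency. Standard errors for individual outside alphas should accordingly be read as conditional on the chosen $\Omega$.

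Our results leave a logarithmic gap for $T>N^2/L$ in the centered design and for $T>N$ in the persistent design. We have not matched the lower bound at intermediate levels of persistence, and our upper bounds do not cover transitory shocks. A computationally efficient estimator attaining Theorem 4.2(c) also remains to be found.

# APPENDIX

## A Proofs

The rank conditions of Proposition 2.1 hold almost surely. We use the following published facts, where $Z$ is an $m\times L$ standard Gaussian matrix and $S=Z^\top Z$.

**(F1)** For $m\ge L$, each of the events $\{s_{\max}(Z)>\sqrt m+\sqrt L+x\}$ and $\{s_{\min}(Z)<\sqrt m-\sqrt L-x\}$ has probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001).

**(F2)** If $m\ge19L$ and $1\le p\le8$, then $\mathbb ES^{-1}=I/(m-L-1)$, $\mathbb E\|S/m-I\|^p\le C(L/m)^{p/2}$ and $\mathbb E\|S^{-1}\|^p\le Cm^{-p}$. The second bound follows from (F1). The third follows by integrating $\mathbb P\{\|Z^\dagger\|\ge xe\sqrt m/(m-L+1)\}\le x^{-(m-L+1)}$ (Halko et al., 2011).

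**(F3)** If $m=L$ and $\bar Z$ is deterministic, then $\mathbb P\{\|(\bar Z+Z)^{-1}\|\ge x\}\le2.35\sqrt L/x$ (Sankar et al., 2006).

**(F4)** For $k\le n/2$, there are at least $e^{ck(n-k)}$ subspaces of $\mathbb R^n$ of dimension $k$ whose projections are pairwise at squared Frobenius distance at least $ck$, where $c>0$ is absolute (Pajor, 1998).

### A.1 Proof of main results

#### A.1.1 Proof of Proposition 2.1

For $s>0$ we have $\frac2\pi\int_0^\infty s(s^2+u^2)^{-1}du=1$. The singular value decomposition of $MA$ therefore gives
$$\Phi_A(X)=\frac2\pi\int_0^\infty MA(AMA+u^2I)^{-1}du.$$
Let $J=I-H_uX(X^\top H_uX)^{-1}X^\top$, so that $JH_uX=0$ and $JM=M$. Since $AMA=A^2-AP_XA$ and $A(A^2+u^2I)^{-1}A=I-H_u$,
$$JA(A^2+u^2I)^{-1}(AMA+u^2I)=JA-J(I-H_u)P_XA=JMA=MA.$$
The integrand thus equals $JA(A^2+u^2I)^{-1}$. Applying it to $v$ gives (2.3). $\square$

#### A.1.2 Proof of Theorem 4.1

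Suppose first that $\Omega$ is known. The sufficient statistics $B_t^{o\top}Y_t/N$ are independent $\mathcal N(\zeta,I/N)$, and $\ell(\hat\alpha)\ge T^{-1}\sum_t\|B_t^{o\top}\hat\alpha_t/N-\zeta\|^2$. The uniform prior on $\{\pm(NT)^{-1/2}\}^{N-L}$ has Bayes risk at least $c(N-L)/(NT)$. This gives the term $1/T$.

For the second term we may assume $\kappa<\infty$, since the case $\kappa=\infty$ follows from $\kappa=\sqrt N$. Let $C_1\ge20$ be a large constant chosen below, take $c_0\le1/(8C_1)$, and put
$$k_*=\max\Big\{C_1L,\ \frac{D}{8(C_0+1)},\ \frac N{2\kappa^2}\Big\}\le\frac N8.$$
We show that every integer $k\in[k_*,N/4]$ satisfies
$$\mathcal R_T(\kappa)\gtrsim\min\{D/k,\ k/T\}.\tag{A.1}$$
The theorem follows by taking the point of $[k_*,N/8]$ nearest to $\sqrt{DT}$ and rounding it up, because $D/k_*\gtrsim\min\{1,\kappa^2D/N\}$.

Applying an estimator separately to $m$ blocks of $T$ periods shows that $\mathcal R_T\ge\mathcal R_{mT}$. Since $D/k\lesssim1$, it suffices to prove (A.1) for $T\ge C_2k$, where $C_2$ is a large absolute constant. Indeed, for smaller $T$ we can choose $m$ with $C_2k\le mT\le2C_2k$.

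*Step 1: Construction.* Choose a unit vector $a$ with $\|\bar X^\top a\|=\|\bar X\|$, and an $(L+1)$-dimensional subspace $\Xi$ that contains $a$ and the columns of $\bar X$. Let $W=\Xi\cap a^\perp$ and $n=N-L-1\ge N/2$. For a $k$-dimensional subspace $F$ of $\Xi^\perp$, let $F^c$ be its orthogonal complement in $\Xi^\perp$. Set
$$A_F=aa^\top+P_F+\kappa P_{F^c},\qquad\Omega_F=A_FV,\qquad\zeta=rV^\top a.$$
Here $V$ is a fixed orthonormal basis of $W^\perp$, and $r\in(0,1]$ is chosen below. These parameters satisfy Assumption 4.3, and $\alpha_t=r\sqrt N\,\Phi(X_t)a$ with $\Phi=\Phi_{A_F}$.

We drop the index $t$ in the next two steps. Put
$$w=X^\top a,\qquad p_u=\frac{u^2}{1+u^2},\qquad q_u=\frac{u^2}{\kappa^2+u^2},\qquad S_1=X^\top P_FX,\qquad S_2=X^\top P_{F^c}X.$$
Then $\mathbb E\|w\|^2=D$. The matrices $S_1,S_2$ are Wishart with $k$ and $n-k\ge k$ degrees of freedom, and they are independent of $P_\Xi X$. By Proposition 2.1,
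$$\Phi a=a-\int H_uXG_u^{-1}w\,\mu_1(du),\qquad G_u=X^\top P_WX+p_uww^\top+p_uS_1+q_uS_2.$$

*Step 2: Information.* Since $\Phi a$ and $a$ are unit vectors,
$$\|\Phi a-a\|^2=2\int p_u\,w^\top G_u^{-1}w\,\mu_1(du)\le2w^\top S_1^{-1}w.$$
By (F2), the expectation is at most $4D/k$. Consider the reference law under which $Y_t=M_t(r\sqrt Na+E_{t+1})$. The Kullback–Leibler divergence from the law of the data under any $F$ to this reference law is at most
$$2r^2NTD/k.\tag{A.2}$$

*Step 3: Linearization.* Let $m_u=kp_u+(n-k)q_u$ and $\bar G_u=X^\top P_WX+p_uww^\top+m_uI$. Define
$$b_1=\int p_u\bar G_u^{-1}w\,\mu_1(du),\qquad b_2=\int q_u\bar G_u^{-1}w\,\mu_1(du),\qquad d=b_1-b_2.$$
These vectors are functions of $P_\Xi X$ and do not depend on $F$. Put
$$\Delta=\max\Big\{\Big\|\frac{S_1}k-I\Big\|,\Big\|\frac{S_2}{n-k}-I\Big\|\Big\},\qquad\tau=\max\big\{k\|S_1^{-1}\|,\ (n-k)\|S_2^{-1}\|\big\}.$$
We have $\|G_u-\bar G_u\|\le\Delta m_u$, $\|\bar G_u^{-1}\|\le1/m_u$ and $\|G_u^{-1}\|\le\tau/m_u$. Hence $\|G_u^{-1}-\bar G_u^{-1}\|\le\Delta\tau/m_u$.

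Now use $p_u/m_u\le1/k$ and $q_u/m_u\le1/(n-k)$, together with $\|P_FX\|^2\le k(1+\Delta)$ and $\|P_{F^c}X\|^2\le(n-k)(1+\Delta)$. This gives
$$-P_{\Xi^\perp}(\Phi a+Xb_2)=P_FXd+\mathrm{rem},\qquad\|\mathrm{rem}\|^2\le\frac2k(1+\Delta)\Delta^2\tau^2\|w\|^2.\tag{A.3}$$
By independence and (F2), $\mathbb E\|\mathrm{rem}\|^2\le CLD/k^2$.

Next we bound $d$ from below. Since $\operatorname{Var}\|w\|^2\le4D$, the Paley–Zygmund inequality gives $\mathbb P(\|w\|^2\ge D/2)\ge1/20$. Also $\mathbb E\|P_\Xi X\|^2\le CD$. So for a suitable absolute constant $C'$, the event
$$\mathcal G=\{\|w\|^2\ge D/2,\ \|P_\Xi X\|^2\le C'D\}$$
has probability at least $1/40$.

We always have $p_u\ge q_u$. For $u\in[1/2,1]$, moreover, $p_u-q_u\ge3/25$ and $m_u\le k+N/\kappa^2\le3k$. For such $u$, on $\mathcal G$ we have $\|\bar G_u\|\le C'D+3k\le Ck$. Therefore $w^\top d\ge c\|w\|^2/k$, and
$$\|d\|^2\ge cD/k^2\quad\text{on }\mathcal G.\tag{A.4}$$

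*Step 4: From alphas to $F$.* Let $\mathcal J$ be the set of dates at which $\mathcal G$ occurs. Given $(P_\Xi X_t)_{t\le T}$, the vectors $g_t=P_FX_td_t/\|d_t\|$, $t\in\mathcal J$, are independent $\mathcal N(0,P_F)$. Let $\mathsf G$ be the matrix with these columns. For large $C_2$, Chebyshev's inequality and (F1) show that, with probability at least $0.9$,
$$|\mathcal J|\ge T/80\quad\text{and}\quad s_k(\mathsf G)\ge\sqrt T/18.\tag{A.5}$$

Given any estimator $\hat\alpha$, form the matrix $\hat{\mathsf G}$ with columns
$$\hat g_t=-\frac1{\|d_t\|}P_{\Xi^\perp}\Big(\frac{\hat\alpha_t}{r\sqrt N}+X_tb_{2,t}\Big),\qquad t\in\mathcal J.$$
This matrix can be computed without knowing $F$. Let $\hat F$ be its leading $k$-dimensional left singular subspace. Since $\mathsf G$ has rank at most $k$, the Eckart–Young theorem gives
$$s_k(\mathsf G)\,\|(I-P_{\hat F})P_F\|_{\rm F}\le\|(I-P_{\hat F})\mathsf G\|_{\rm F}\le2\|\hat{\mathsf G}-\mathsf G\|_{\rm F}.$$
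Combining this with (A.3) and (A.4), and using $\|P_{\hat F}-P_F\|_{\rm F}^2=2\|(I-P_{\hat F})P_F\|_{\rm F}^2$, we obtain
$$\mathbb E\Big[\frac{\|P_{\hat F}-P_F\|_{\rm F}^2}k\,\mathbf 1_{\text{(A.5)}}\Big]\le C_3\Big(\frac{k\,\mathbb E\,\ell(\hat\alpha)}{r^2D}+\frac Lk\Big).\tag{A.6}$$
The constant $C_3$ depends on $C_0$ but not on $C_1$.

*Step 5: Fano's inequality.* By (F4), there are at least $e^{c_1Nk}$ choices of $F$ that are pairwise at squared Frobenius distance at least $c_1k$, with $c_1$ absolute. Take
$$r^2=\min\{1,\ c_1k^2/(8DT)\},$$
so that (A.2) is at most $c_1Nk/4$. For large $C_1$, Fano's inequality yields an $F$ for which $\|P_{\hat F}-P_F\|_{\rm F}^2\ge c_1k/4$ with probability at least $1/2$. For this $F$, the left side of (A.6) is at least $c_1/10$.

Choose $C_1\ge20C_3/c_1$. As $L/k\le1/C_1$, we conclude that $\mathbb E\,\ell(\hat\alpha)\gtrsim r^2D/k$. This is (A.1). $\square$

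#### A.1.3 Proof of Theorem 4.2

We work in the eigenbasis of $A$. Write $A=O\operatorname{diag}(\lambda)O^\top$ with $O$ orthogonal and
$$0=\lambda_1=\dots=\lambda_L<\lambda_{L+1}\le\dots\le\lambda_N,$$
and let $\Phi_\lambda=\Phi_{\operatorname{diag}(\lambda)}$. After renaming $O^\top a$ as $a$, (2.2) reads
$$\alpha_t=\sqrt N\,O\,\Phi_\lambda(O^\top X_t)\,a,\qquad\|a\|\le1,\quad a_1=\dots=a_L=0.$$
When $\bar X=0$, the matrix $O^\top X_t$ is again standard Gaussian. Let $\Pi_m$ be the projection onto the coordinates $m+1,\dots,N$.

(a) Let $\bar\alpha=T^{-1}\sum_t\alpha_t$. Then
$$\ell(\hat\alpha^{\rm avg})=\frac1N\Big\|\frac1T\sum_tM_tE_{t+1}\Big\|^2+\frac1{NT}\sum_t\|\alpha_t-\bar\alpha\|^2.$$
The first term has mean at most $1/T$. The second can only increase if $\bar\alpha$ is replaced by $\sqrt NOa$, so its mean is at most $2\kappa^2L/N$ by Lemma A.1.

(b) Let $k=\lceil\sqrt{LT}\rceil\in[L,N]$. The vectors $\sqrt NO\{a+(I-\Pi_k)(\Phi_\lambda(O^\top X_t)-I)a\}$ form a matrix of rank at most $k+1$. By Lemma A.1, its expected loss is at most $2L/k$. Lemma A.5 with $\mathcal D=\{0\}$ then bounds the risk by $C(L/k+k/T)$.

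(c) Let $k_0=20L$ and $k=\lceil\sqrt{LT}\rceil$. Then $k_0\le k\le N$ and $k\ge\sqrt N$. Decompose
$$\Phi_\lambda a=\{a+(I-\Pi_{k_0})(\Phi_\lambda-I)a\}+\psi,\qquad\psi=\Pi_{k_0}(\Phi_\lambda-I)a.\tag{A.7}$$
Over time, the term in braces forms a matrix of rank at most $s=k_0+1$. Take for $\mathcal D$ the cover in Lemma A.4, for which $\log|\mathcal D|\le CNk$. Lemma A.5 bounds the risk by $C(L/k+k/T+L/N)$. Finally, $L/N\le\sqrt{L/T}$ because $T\le N^2/L$.

(d) Let $\varepsilon=1/(2T)$. Combine the spectra of Lemma A.2 with an $\varepsilon$-net for $a$ and an $(\varepsilon/N)^C$-net for $O$ in spectral norm. The resulting dictionary approximates every map $X\mapsto O\Phi_\lambda(O^\top X)a$ to within $2\varepsilon$ in $L^2$. By the volume bound for nets, $\log|\mathcal D|\le CN^2\log(NT)$. Apply Lemma A.5 with $s=0$. $\square$

### A.2 Auxiliary lemmas

Let $x_i^\top$ be the $i$th row of $X$. For $u>0$, let $h_i=u^2/(u^2+\lambda_i^2)$, so that $1\ge h_1\ge\dots\ge h_N>0$. Put $H=\operatorname{diag}(h)$ and $G=X^\top HX$. Proposition 2.1 states that, for $j>L$,
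$$(I-\Phi_\lambda)e_j=\int v_j\,\mu_{\lambda_j}(du),\qquad v_j=HXG^{-1}x_j.\tag{A.8}$$

**Lemma A.1 (Localization).** *Let $\bar X=0$, $j>L$ and $L\le k\le N$. Then*
$$\mathbb E\|(\Phi_\lambda-I)e_j\|^2\le\frac{2L}j,\qquad\mathbb E\|(\Phi_\lambda-I)a\|^2\le\frac{2\kappa^2L}N,\qquad\mathbb E\|\Pi_k(\Phi_\lambda-I)a\|^2\le\frac{2L}k.$$

**Proof of Lemma A.1.** For a diagonal sign matrix $S$, we have $\Phi_\lambda(SX)=S\Phi_\lambda(X)S$, and $SX$ has the law of $X$. Cross terms therefore vanish. For every coordinate projection $\Pi$,
$$\mathbb E\|\Pi(\Phi_\lambda-I)a\|^2=\sum_{j>L}a_j^2\,\mathbb E\|\Pi(\Phi_\lambda-I)e_j\|^2,\tag{A.9}$$
so it suffices to treat $a=e_j$.

For $m\ge\max(j,L)$, let $\pi_{j,m}=x_j^\top(\sum_{i\le m}x_ix_i^\top)^{-1}x_j\le1$. Exchangeability gives $\mathbb E\pi_{j,m}=L/m$. Since $G\succeq h_m\sum_{i\le m}x_ix_i^\top$, we have $h_mx_j^\top G^{-1}x_j\le\pi_{j,m}$.

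As $\Phi_\lambda e_j$ is a unit vector,
$$\|(\Phi_\lambda-I)e_j\|^2=2\int h_j\,x_j^\top G^{-1}x_j\,\mu_{\lambda_j}(du).$$
This is at most $2\pi_{j,j}$. It is also at most $2\kappa^2\pi_{j,N}$, because $h_j\le\kappa^2h_N$. The first two claims follow, as does the third when $j>k$.

For $j\le k$, the inequality $\sum_{i>k}h_i^2x_ix_i^\top\preceq h_kG$ gives
$$\|\Pi_kv_j\|^2\le h_k\,x_j^\top G^{-1}x_j\le\pi_{j,k}.\tag{A.10}$$
Jensen's inequality in (A.8) completes the proof. $\square$

**Lemma A.2 (Discretization).** *Suppose that Assumption 4.1 holds and $0<\varepsilon\le1/2$. There is a set of at most $\exp\{CN\log(N/\varepsilon)\}$ spectra with the following property. For every $\lambda$, the set contains a $\lambda'$ such that*
$$\mathbb E\|O\Phi_\lambda(O^\top X)-O'\Phi_{\lambda'}(O'^\top X)\|^2\le\varepsilon^2$$
*for all orthogonal $O,O'$ with $\|O-O'\|\le(\varepsilon/N)^C$.*

**Proof of Lemma A.2.** Let $X_W$ consist of the first $L$ rows of $O^\top X$, and let $m=C\sqrt N/\varepsilon^2$. By (F1) and (F3), the event $\{\|X\|\le m,\ \|X_W^{-1}\|\le m\}$ fails with probability at most $\varepsilon^2/8$. The norm in the lemma is at most 2, so the failure event contributes at most $\varepsilon^2/2$. We now work on the event.

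Let $\mathcal H=OHO^\top$ and $\mathcal H'=O'H'O'^\top$ be weight matrices for the two parameter values, at any two values of $u$. The first $L$ weights always equal one. Thus, if $\|O-O'\|\le1/(2m^2)$, both $X^\top\mathcal HX$ and $X^\top\mathcal H'X$ dominate $I/(4m^2)$. Writing $\mathcal K(\mathcal H)=\mathcal HX(X^\top\mathcal HX)^{-1}X^\top$, we get
$$\|\mathcal K(\mathcal H)\|,\ \|\mathcal K(\mathcal H')\|\le4m^4,\qquad\|\mathcal K(\mathcal H)-\mathcal K(\mathcal H')\|\le Cm^8\|\mathcal H-\mathcal H'\|.$$

Fix a small $\gamma>0$, and let $\Gamma_0$ be the least multiple of $\gamma$ exceeding $2\log(1/\gamma)$. Since $\Phi_\lambda$ is invariant to the scale of $\lambda$, we may take $\lambda_{L+1}=\lambda'_{L+1}=1$. Define $\lambda'$ by truncating each gap $\log(\lambda_{i+1}/\lambda_i)$, $i>L$, at $\Gamma_0$ and rounding it down to a multiple of $\gamma$. There are at most $(1+\Gamma_0/\gamma)^N$ possible outcomes.

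For column $j>L$, substitute $u=\lambda_js$ in (A.8), and $u=\lambda_j's$ for the primed parameters. Then $s\sim\mu_1$ and $h_i=\{1+\lambda_i^2/(\lambda_j^2s^2)\}^{-1}$. Suppose that $\gamma\le s\le1/\gamma$. If a truncated gap lies between $i$ and $j$, then $h_i$ and $h_i'$ are within $\gamma^2$ of the same endpoint of $[0,1]$. Otherwise $|h_i-h_i'|\le N\gamma$. The remaining values of $s$ have probability at most $2\gamma$.

Hence each column of the difference has norm at most $Cm^8(N\gamma+\|O-O'\|)$, and the first $L$ columns vanish. Take $\gamma=(\varepsilon/N)^C$ with $C$ large. $\square$

For the next two lemmas, fix an integer $k\in[k_0,N]$, where $k_0=20L$, and put
$$\delta_l=\min\{1,l/k\}^{10}.$$
Let $X^\delta$ have rows $\sqrt{1-\delta_l^2}\,x_l+\delta_lz_l$, where the $z_l$ are independent standard Gaussian vectors. Recall $\psi$ from (A.7).

**Lemma A.3 (Noise Sensitivity).** *If $\bar X=0$, then $\mathbb E\|\psi(X^\delta)-\psi(X)\|^2\le CL/k$, uniformly in $(\lambda,a)$.*

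**Proof of Lemma A.3.** Write $\Pi=\Pi_{k_0}$. The sign symmetry behind (A.9) applies to the pair $(X,X^\delta)$. It therefore suffices to treat
$$g=\Pi(I-\Phi_\lambda)e_j=\int\Pi v_j\,\mu_{\lambda_j}(du)$$
for a fixed $j>L$.

Let $\mathcal S_l(g)$ be the expected squared change in $g$ when only row $l$ is perturbed. In the Hermite expansion of $g$, perturbing row $l$ acts through multipliers $t_l\in[0,1]$. Since $1-\prod_lt_l\le\sum_l(1-t_l)$,
$$\mathbb E\|g(X^\delta)-g(X)\|^2\le\sum_l\mathcal S_l(g).$$
By Jensen's inequality, $\mathcal S_l$ of an average over $u$ is at most the supremum of $\mathcal S_l$ over $u$. All bounds below are uniform in $u$.

Fix $l$, write $x=x_l$, and let $X_-$ be $X$ with row $l$ set to zero. Put
$$Q=(X_-^\top HX_-)^{-1},\qquad U=HX_-Q,\qquad q=1+h_lx^\top Qx.$$
The Sherman–Morrison formula gives, also when $l=j$,
$$\Pi v_j=\Pi Ux_j+\phi_l,\qquad\phi_l=\frac{h_l\,x^\top Qx_j}{q}\,\Pi(e_l-Ux).\tag{A.11}$$
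As in (A.10), $\|\Pi Uy\|^2\le h_{k_0}y^\top Qy$ for every $y$. For $m\ge k_0$, let $\omega_m=\|(\sum_{i\le m,\,i\ne l}x_ix_i^\top)^{-1}\|$. Then $h_m\|Q\|\le\omega_m$, and $\mathbb E\omega_m^p\le Cm^{-p}$ for $p\le8$ by (F2).

Let $\mathbb E_x$ denote expectation over row $l$ only, and put $\chi_l=\mathbb E(\mathbb E_x\|\phi_l\|^4)^{1/2}$. Lemma A.7, applied given the other rows, yields
$$\mathcal S_l(\phi_l)\le C\min\{1,l/k\}^2\chi_l.\tag{A.12}$$

*Case 1: $l\ne j$ and $l>k_0$.* We have $\|\phi_l\|\le h_l|x^\top Qx_j|\{1+(h_{k_0}x^\top Qx)^{1/2}\}$. Therefore
$$(\mathbb E_x\|\phi_l\|^4)^{1/2}\le C\omega_l^2\|x_j\|^2(1+L\omega_{k_0}).$$
Hölder's inequality gives $\chi_l\le CL/l^2$.

*Case 2: $l\ne j$ and $l\le k_0$.* Now $\Pi e_l=0$. Since $q\ge h_lx^\top Qx$, we have $\|\phi_l\|^2\le h_{k_0}(x^\top Qx_j)^2/x^\top Qx$. We claim that
$$(\mathbb E_x\|\phi_l\|^4)^{1/2}\le Ch_{k_0}\|Q\|\,\frac{x_j^\top Qx_j}{\operatorname{tr}Q}.$$
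If $\operatorname{tr}Q\le10\|Q\|$, this follows from $(x^\top Qx_j)^2\le(x^\top Qx)(x_j^\top Qx_j)$. Otherwise, the Cauchy–Schwarz inequality and Lemma A.6 bound the left side by $Ch_{k_0}\|Qx_j\|^2/\operatorname{tr}Q$, and $\|Qx_j\|^2\le\|Q\|\,x_j^\top Qx_j$.

Let $Q_0$ be defined like $Q$ with row $j$ also omitted, and put $y=x_j^\top Q_0x_j$. The Sherman–Morrison formula gives
$$x_j^\top Qx_j=\frac y{1+h_jy},\qquad\operatorname{tr}Q\ge\frac{\operatorname{tr}Q_0}{1+h_jy}.$$
Hence $x_j^\top Qx_j/\operatorname{tr}Q\le y/\operatorname{tr}Q_0$, whose second moment is at most 3. It follows that $\chi_l\le C(\mathbb E\omega_{k_0}^2)^{1/2}\le C/L\le CL/l^2$.

For $l\ne j$, the term $\Pi Ux_j$ does not depend on row $l$. Cases 1 and 2 and (A.12) therefore give
$$\sum_{l\ne j}\mathcal S_l(g)\le C\sum_{l\ge1}\min\{1,l/k\}^2\frac L{l^2}\le\frac{CL}k.$$

*Case 3: $l=j\le k_0$.* By (A.11), $\Pi v_j$ itself has the form required in Lemma A.7. By (A.10), its norm is at most one. Thus $\mathcal S_j(g)\le C(j/k)^2\le CL/k$.

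*Case 4: $l=j>k_0$.* Here $\|\phi_j\|\le\omega_j\|x\|^2(1+\omega_{k_0}^{1/2}\|x\|)$, so both $\chi_j$ and $\mathbb E\|\phi_j\|^2$ are at most $CL^2/j^2$. By (A.11),
$$g=\bar Ux+\int\phi_j\,d\mu_{\lambda_j},\qquad\bar U=\int\Pi U\,d\mu_{\lambda_j},$$
and $\bar U$ does not depend on $x$. Lemma A.1 gives $\mathbb E\|g\|^2\le2L/j$, and hence $\mathbb E\|\bar Ux\|^2\le CL/j$. By linearity, $\mathcal S_j(\bar Ux)\le2\delta_j^2\,\mathbb E\|\bar Ux\|^2$. Together with (A.12), this gives
$$\mathcal S_j(g)\le C\min\{1,j/k\}^2L/j\le CL/k.\qquad\square$$

**Lemma A.4 (Entropy).** *Let $\bar X=0$. The class of functions $X\mapsto O\psi(O^\top X)$, indexed by all $(O,\lambda,a)$, has an $L^2$ cover of radius $C\sqrt{L/k}$ with at most $\exp\{CN(k+\log N)\}$ elements.*

**Proof of Lemma A.4.** Apply Lemma A.2 with $\varepsilon=1/N$ and $O'=O$, and take a $1/N$-net for $a$. This reduces the problem to $\exp(CN\log N)$ pairs $(\lambda,a)$. Fix one pair and write $f_O(X)=O\psi(O^\top X)$.

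Let $\pi$ be the law of two $N\times N$ matrices $\beta,\beta'$ with independent $\mathcal N(0,1/(9N))$ entries. For $O=[o_1,\dots,o_N]$, let $\nu_O$ be the law under which all columns are independent and
$$\beta_l,\ \beta_l'\sim\mathcal N\Big(\sqrt{1-\delta_l^2}\,o_l,\ \frac{\delta_l^2}{9N}I\Big).$$
The two laws agree for $l\ge k$, and $\sum_{l\le k}\log(k/l)\le k$. Therefore
$$\mathrm{KL}(\nu_O\|\pi)=2\sum_{l\le k}\{4N(1-\delta_l^2)+N\log(1/\delta_l)\}\le28Nk.\tag{A.13}$$

To each $(\beta,\beta')$ we attach a function $\tilde f$, by a rule that does not involve $O$. If $\|X\|\ge3\sqrt N$, set $\tilde f(X)=0$. Otherwise set $\tilde f(X)=\beta'\tilde\psi(X)$, where
$$\tilde\psi(X)=\mathbb E_Z\,\psi\Big(\beta^\top X+\operatorname{diag}(\delta)\,Z\Big(I-\frac{X^\top X}{9N}\Big)^{1/2}\Big)$$
and $Z$ is an $N\times L$ standard Gaussian matrix.

Under $\nu_O$, and given $X$ with $\|X\|<3\sqrt N$, the argument of $\psi$ has independent rows with laws $\mathcal N(\sqrt{1-\delta_l^2}\,X^\top o_l,\ \delta_l^2I)$. It is thus distributed exactly as $(O^\top X)^\delta$. By Jensen's inequality and Lemma A.3,
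$$\mathbb E\big[\|\tilde\psi(X)-\psi(O^\top X)\|^2\,\mathbf 1\{\|X\|<3\sqrt N\}\big]\le CL/k.$$

On the same event, $\tilde f-f_O=\beta'(\tilde\psi-\psi)+(\beta'-O)\psi$, and $\beta'$ is independent of $(X,\beta)$. For a fixed vector $y$,
$$\mathbb E\|\beta'y\|^2\le\|y\|^2,\qquad\mathbb E\|(\beta'-O)y\|^2\le2\sum_l\delta_l^2y_l^2.$$
Since $\delta_l^2\le\min\{1,l/k\}^2$, summation by parts and Lemma A.1 give
$$\sum_l\delta_l^2\,\mathbb E\psi_l^2\le\sum_{m=0}^{k-1}\frac{2m+1}{k^2}\,\mathbb E\|\Pi_m\psi\|^2\le\sum_{m=0}^{k-1}\frac{2m+1}{k^2}\cdot\frac{2L}{\max(m,k_0)}\le\frac{6L}k.$$
Finally, $\|f_O\|\le2$, and $\mathbb P(\|X\|\ge3\sqrt N)\le e^{-N/2}\le2L/k$ by (F1). Altogether,
$$\mathbb E_{\nu_O}\|\tilde f-f_O\|_{L^2}^2\le\epsilon^2,\qquad\epsilon^2=CL/k.$$

By Markov's inequality, the set $\mathcal B_O=\{(\beta,\beta'):\|\tilde f-f_O\|_{L^2}\le2\epsilon\}$ satisfies $\nu_O(\mathcal B_O)\ge3/4$. The data processing inequality gives
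$$\mathrm{KL}(\nu_O\|\pi)\ge\nu_O(\mathcal B_O)\log\{1/\pi(\mathcal B_O)\}-\log2,$$
so $\pi(\mathcal B_O)\ge e^{-40Nk}$ by (A.13). Functions $f_O$ that are more than $4\epsilon$ apart have disjoint sets $\mathcal B_O$. A maximal family of such functions thus has at most $e^{40Nk}$ members, and it is a cover of radius $4\epsilon$. $\square$

**Lemma A.5 (Oracle Inequality).** *Let $\hat\alpha$ be the least squares fit over the matrices (3.1). Then*
$$\mathbb E[\ell(\hat\alpha)\mid X_1,\dots,X_T]\le C\Big\{\min_{\alpha'}\ell(\alpha')+\frac{\log(e|\mathcal D|)+s(N+T)}{NT}\Big\},$$
*where the minimum is over the same matrices.*

**Proof of Lemma A.5.** Condition on the characteristics. Let $\alpha^*$ attain the minimum, and put $\mathsf E=Y-\alpha$ and $\mathsf V=\hat\alpha-\alpha^*$. The definition of $\hat\alpha$ gives
$$\|\hat\alpha-\alpha\|_{\rm F}^2\le\|\alpha^*-\alpha\|_{\rm F}^2+2\langle\mathsf E,\mathsf V\rangle.$$

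For each $f\in\mathcal D$, subtract the dictionary part of $\alpha^*$ from the matrix generated by $f$. Let $\Delta_f$ be what remains of this difference after its best rank-$2s$ approximation is removed. For the selected $f$, the Eckart–Young theorem gives $\|\Delta_f\|_{\rm F}\le\|\mathsf V\|_{\rm F}$. Also, $\mathsf V-\Delta_f$ has rank at most $4s$ and Frobenius norm at most $2\|\mathsf V\|_{\rm F}$. Thus, with $0/0=0$,
$$\langle\mathsf E,\mathsf V\rangle\le\|\mathsf V\|_{\rm F}\Big\{\max_{f\in\mathcal D}\frac{|\langle\mathsf E,\Delta_f\rangle|}{\|\Delta_f\|_{\rm F}}+4\sqrt s\,\|\mathsf E\|\Big\}.$$

The maximum is over absolute values of centered Gaussian variables with variance at most one, so its second moment is at most $C\log(e|\mathcal D|)$. The matrix $\mathsf E$ is a conditional expectation of the standard Gaussian matrix $[E_2,\dots,E_{T+1}]$. Hence $\mathbb E\|\mathsf E\|^2\le C(N+T)$ by Jensen's inequality and (F1). The claim follows from $\|\mathsf V\|_{\rm F}\le\|\hat\alpha-\alpha\|_{\rm F}+\|\alpha^*-\alpha\|_{\rm F}$ and Young's inequality. $\square$

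### A.3 Technical lemmas

In this subsection, $x$ and $z$ are independent $\mathcal N(0,I_L)$ vectors.

**Lemma A.6.** *Let $S\succeq0$ be nonzero. Then $\mathbb P(x^\top Sx\le\epsilon\operatorname{tr}S)\le\sqrt{e\epsilon}$ for every $\epsilon>0$. If $\operatorname{tr}S\ge10\|S\|$, then $\mathbb E(x^\top Sx)^{-4}\le C(\operatorname{tr}S)^{-4}$.*

**Proof of Lemma A.6.** Let $\varrho=\operatorname{tr}S/\|S\|\ge1$. Concavity of the logarithm gives, for $t\ge0$,
$$\mathbb Ee^{-tx^\top Sx}\le(1+2t\|S\|)^{-\varrho/2}\le(1+2t\operatorname{tr}S)^{-1/2}.$$
Markov's inequality with $t=1/(2\epsilon\operatorname{tr}S)$ proves the first claim. Integrating the first bound against $t^3\,dt/6$ gives
$$\mathbb E(x^\top Sx)^{-4}\le\frac{\|S\|^{-4}}{(\varrho-2)(\varrho-4)(\varrho-6)(\varrho-8)},$$
which proves the second. $\square$

**Lemma A.7.** *Let $\phi=p/q$, where $p$ is a vector-valued polynomial in $x$ of degree at most three and $q=1+x^\top Sx$ with $S\succeq0$. For $0<\delta\le1$ and $x'=\sqrt{1-\delta^2}\,x+\delta z$,*
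$$\mathbb E\|\phi(x')-\phi(x)\|^2\le C\delta^{1/5}\big(\mathbb E\|\phi(x)\|^4\big)^{1/2},$$
*where $C$ is an absolute constant.*

**Proof of Lemma A.7.** Primes denote evaluation at $x'$, $\|\cdot\|_r$ is the $L^r$ norm, and $\bar q=1+\operatorname{tr}S$. The Hermite expansion gives $\|p-p'\|_2\le2\delta\|p\|_2$ and $\|q-q'\|_2\le2\delta\|q\|_2$. Fourth and second moments of Gaussian quadratic polynomials are comparable, so $\|q\|_4\le C\bar q$ and $\|q-q'\|_4\le C\delta\bar q$. Also, $\|p\|_2\le\|\phi\|_4\|q\|_4$.

Now write
$$\phi-\phi'=\frac{p-p'}q+\phi'\,\frac{q'-q}q.$$
For $\epsilon\le1$, the event $\{q\ge\epsilon\bar q\}$ contributes at most $C\delta^2\epsilon^{-2}\|\phi\|_4^2$ to the expectation. Its complement has probability at most $\sqrt{e\epsilon}$ by Lemma A.6, so it contributes at most $C\epsilon^{1/4}\|\phi\|_4^2$ by the Cauchy–Schwarz inequality. Take $\epsilon=\delta^{4/5}$. $\square$
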